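\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\BCB}{{\sc BCSP\-(bid)}}
\newcommand{\BCBO}{{\sc BCSP\-(best offer)}}

\begin{document}

\title{On the Stability of Best Offer Second-Price Auctions\\ with True Values or True Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
D\'iaz, Giotis, Kirousis, Markakis and Serna proposed several budget-conscious versions of the Generalized Second Price auction. Their main result states that two of them, the \emph{best offer} and the \emph{by bid} auctions, have an envy-free pure Nash equilibrium when budgets are distinct. We strengthen this for the best offer auction. With distinct budgets it has an envy-free equilibrium in which every player bids his true value, and which is bidder-optimal up to an arbitrarily small error. Such an equilibrium still exists if each budget is shared by at most two players, with envy possible only inside these pairs. With three equal budgets there may be no pure equilibrium. When budgets are public, we show that a pure equilibrium is guaranteed if and only if there are at most four slots. Finally, we show that the statement for the by bid auction is incorrect: that auction may have no pure equilibrium even with distinct budgets.
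\end{abstract}

\pagestyle{plain}

\section{Introduction}

A search engine asks each advertiser for two numbers: how much he would pay for a click, and how much he can spend in total. The classical analysis of the Generalized Second Price (GSP) auction deals with the first number only. It shows that, although the auction is not truthful, it has an equilibrium in which nobody is envious, nobody bids above his value, and prices are as low as envy-freeness allows~\cite{EOS,Varian}.

To account for the second number, D\'iaz et al.~\cite{DGKMS} introduced \emph{budget-conscious} second-price auctions, which never charge a player more than the budget he declares. Their main positive result concerns two such auctions, \BCB\ and \BCBO. It states that both have an envy-free Nash equilibrium if the budgets are pairwise distinct \cite[Theorems 4 and 5]{DGKMS}.\footnote{Definitions and theorem numbers refer to the arXiv version of~\cite{DGKMS}.}

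In these equilibria the players misreport both numbers. Under \BCBO, the prescribed value-bids can exceed the true values by an arbitrarily large factor. It is therefore natural to ask how much misreporting is really needed for stability, and whether the budgets have to be distinct.

\medskip
\noindent{\bf Our contribution.}
We answer both questions for \BCBO. Throughout, equilibria are pure and ties are broken by an arbitrary fixed order.

Our main result (Theorem~\ref{thm:main}) is that values need not be misreported at all. If no three players have the same budget, there is an equilibrium in which \emph{every player bids his true value}. A player can be envious in it only of a player who has the same budget and pays all of it, so the outcome is envy-free when budgets are distinct. Moreover, up to any prescribed $\delta>0$, every player does at least as well as in every envy-free assignment. This weakens the hypothesis of \cite[Theorem 5]{DGKMS} and strengthens its conclusion. The bound of two players per budget is optimal, since three equal budgets can rule out all equilibria (Theorem~\ref{thm:three}).

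For true budgets the answer depends on the number of slots. With at most four slots and arbitrary public budgets, there is always an equilibrium in which nobody bids above his value (Theorem~\ref{thm:four}). For generic instances it remains an equilibrium when budgets are private. With five or more slots, public budgets may admit no equilibrium, and private budgets may have to be overstated by an arbitrarily large factor (Theorem~\ref{thm:five}). Non-existence under public budgets is also stated in \cite[Theorem 6]{DGKMS}, on the basis of an example with three slots. Our results show that for \BCBO\ the statement is true, but that every example needs at least five slots.

For \BCB\ no such strengthening is possible. We give instances with distinct private budgets and no equilibrium of any kind (Theorem~\ref{thm:bid}), which contradicts \cite[Theorem 4]{DGKMS}.

\subsection{Related work}

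Envy-free equilibria of GSP without budgets are due to Edelman et al.~\cite{EOS} and Varian~\cite{Varian}. Our price recursion~\eqref{eq:rec} is their recursion for the lowest envy-free prices, truncated at the budgets. The work closest to ours is~\cite{DGKMS}. From it we take the auctions, and the idea of setting the price of a slot through the budget-bid of the next player.

Stable prices under budgets are well understood when no second-price auction has to produce them. In the present model, Ashlagi et al.~\cite{ABHLT} design an ascending auction whose ex-post equilibrium is envy-free and Pareto-efficient. For general unit-demand markets, bidder-optimal stable or envy-free outcomes are computed by Aggarwal et al.~\cite{AMPP}, D\"utting et al.~\cite{DHW} and Chen et al.~\cite{CDG}. We do not claim the existence of such prices as new. We construct them directly because we need to know who determines each price and how this interacts with tie-breaking. Our proof of bidder-optimality uses the standard counting argument for overdemanded sets, as in Demange et al.~\cite{DGS}.

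Later work on GSP with budgets has taken other directions. Voudouris~\cite{Vou} and Kroll et al.~\cite{KST} bound the liquid welfare at equilibria of the ordinary GSP auction. Hansen et al.~\cite{HLN} and Huang et al.~\cite{HLYW} study autobidding equilibria, in which budgets hold in expectation and bids obey a pacing condition. Feng et al.~\cite{FLS} consider advertisers who choose strategically the budgets that they give to autobidders. We are not aware of later results on the existence of equilibria in the two auctions studied here.

\section{Preliminaries}

We use the model of~\cite{DGKMS}. There are $k$ slots with click-through rates $\theta_1>\dots>\theta_k>0$, and $n\ge k$ players. Slots with smaller index are called higher. We put $\theta_j=0$ for $k<j\le n$. Player $i$ has a value $v_i>0$ per click and a budget $B_i>0$. Prices are total payments unless we say ``per click''. If player $i$ gets slot $j$ at price $\pi$, his utility is $\theta_jv_i-\pi$ when $\pi\le B_i$ and $-\infty$ otherwise. A player without a slot is a \emph{loser}; he pays nothing and has utility $0$.

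\subsection{The Two Auctions}

Player $i$ submits a \emph{value-bid} $b_i\ge0$ and a \emph{budget-bid} $g_i\ge 0$. Ties are resolved by a fixed \emph{priority} order on the players.

\begin{definition}[Budget-Conscious by Bid \cite{DGKMS}]
\BCB\ serves the players in decreasing order of value-bids. On his turn, player $i$ receives the highest free slot $j$ with $\theta_jb_i\le g_i$, if there is one. His price per click is the value-bid of the next player in the order, or $0$ if he is last.
\end{definition}

\begin{definition}[Best Offer \cite{DGKMS}]
The \emph{offer} of player $i$ for slot $j$ is $\min\{\theta_jb_i,g_i\}$. \BCBO\ sells the slots in the order $1,\dots,k$. Each slot goes to the remaining player with the largest offer for it. He pays the largest offer of the other remaining players, or $0$ if there are none, and leaves.
\end{definition}

We say that an amount $x$ of player $i$ \emph{beats} an amount $x'$ of player $i'$ if $x>x'$, or if $x=x'$ and $i$ has priority over $i'$.

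\subsection{Equilibria and Envy}

A profile of bids is a \emph{Nash equilibrium} if no player can increase his utility by changing his own bid. Unless stated otherwise, budgets are \emph{private}: a deviating player may choose any pair $(b_i,g_i)$. With \emph{public} budgets, $g_i=B_i$ is fixed and only $b_i$ is chosen. In either case a value-bid of $0$ guarantees nonnegative utility.

An \emph{assignment} gives the $k$ slots to $k$ different players at prices $\pi_j\ge 0$, so that all utilities $u_i$ are nonnegative. Player $i$ \emph{envies} slot $j$, and its holder, if $\pi_j\le B_i$ and $\theta_jv_i-\pi_j>u_i$. The assignment is \emph{envy-free} if nobody envies any slot.

The next lemma describes deviations under \BCBO. Fix a profile. Let $W_j$ be the winning offer for slot $j$ and $\pi_j$ its price. Offers do not increase from one slot to the next, so $\pi_j\ge W_{j+1}$ for $j<k$. Let $T^i_j$ be the winning offer for slot $j$ when the auction is run without player $i$, with $T^i_j=0$ if nobody remains.

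\begin{lemma}\label{lem:dev}
If player $i$ deviates and wins slot $j$, he pays $T^i_j$. Moreover:
\begin{enumerate}
\item[(a)] If $i$ is a loser or holds a slot lower than $j$, then $T^i_j=W_j$, and to win slot $j$ he must beat the offer of its holder.
\item[(b)] $T^i_j\ge\pi_j$ for every slot $j$.
\item[(c)] If $T^i_j<\min\{B_i,\theta_jv_i\}$, then for every $\eta>0$ player $i$ has a bid with $g_i=B_i$ that gives him utility at least $\theta_jv_i-T^i_j-\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Until $i$ wins, the slots go to the same players as in the run without him. This gives the first statement and (a).

For (b), we claim that before each slot is sold, the players remaining in the run without $i$ are those of the original run with exactly one missing. This holds at the start. If the missing player is not the original winner of the current slot, both runs have the same winner. If he is, the winner in the run without $i$ becomes the missing player. So the claim holds, and $T^i_j$ is at least the second largest offer in the original run.

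For (c), let $i$ bid $(b,B_i)$ with $b<v_i$ slightly above $T^i_j/\theta_j$. His offer for slot $j$ exceeds $T^i_j$, so he wins slot $j$ or a higher one. He pays at most $b$ per click and at most $B_i$ in total, so his utility is at least $\theta_j(v_i-b)$.
\qed\end{proof}

\section{The By Bid Auction}

The argument for \BCB\ in~\cite{DGKMS} assumes that bids which produce an envy-free assignment form an equilibrium. However, a player may be able to move behind his successor and keep his slot at a lower price. This can destroy all equilibria.

\begin{theorem}\label{thm:bid}
Consider four slots with rates $(8,4,2,1)$ and five players with any values greater than $1$ and any private budgets in $[1,2]$. For every priority order, \BCB\ has no Nash equilibrium.
\end{theorem}
\begin{proof}
Say that a player \emph{aims at} slot $j$ with $b>0$ if he bids $(b,\theta_jb)$. He then gets slot $j$ whenever it is free on his turn.

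Suppose that there is an equilibrium, and let $z$ be a loser. His presence does not affect the slots that others get. If some slot were unsold, $z$ would gain by aiming at it with a tiny $b$. So all slots are sold and $z$ is the only loser. Name the winners by their slots, and let $p_j$ be the price per click of player $j$.

If $\theta_jb_j\le1$, then $z$ can aim at slot $j$ with $b$ slightly above $b_j$. He gets it for $b_j\le 1$ per click and at most $1$ in total, which is profitable. Hence $b_j>1/\theta_j$ for all $j$. On the other hand, the budgets give $p_j\le 2/\theta_j$. For $j\le3$ we get $p_j\le1/\theta_{j+1}<b_{j+1}$, so player $j+1$ is served before player $j$. The winners are thus served in the order $4,3,2,1$, and
\[
0<b_1\le p_2\le \tfrac12<b_3\le p_4 .
\]
In particular, $p_j\neq b_z$ for some $j\in\{2,4\}$.

Let this player $j$ aim at his own slot with some $b\in(0,p_j)$, chosen larger than $b_z$ if $b_z<p_j$. His former predecessors still precede him and get the same slots. Player $z$ is not a new predecessor: if $b_z>p_j$ he preceded $j$ already, and otherwise he still follows $j$. So the new predecessors are among $1,\dots,j-1$. Each of them again takes his own slot, which is higher than $j$. Player $j$ therefore keeps his slot and pays at most $b<p_j$ per click, a contradiction.
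\qed\end{proof}

\section{The Best Offer Auction with True Values}

We now come to our main result.

\begin{theorem}\label{thm:main}
Suppose that budgets are private and that no three players have the same budget. For every priority order and every $\delta>0$, \BCBO\ has a Nash equilibrium with the following properties.
\begin{enumerate}
\item[(i)] Every player bids his true value: $b_i=v_i$.
\item[(ii)] If player $i$ envies player $j$, then $B_i=B_j$ and $j$ pays exactly $B_j$. In particular, the outcome is envy-free when budgets are distinct.
\item[(iii)] Compared with any envy-free assignment, no price is higher by more than $\delta$ and no utility is lower by more than $\delta$.
\end{enumerate}
\end{theorem}

The exception in (ii) and the error in (iii) are both unavoidable. Take one slot of rate $1$ and two players of value $3$. If both budgets are $1$, the loser is always envious. If the budgets are $1$ and $2$, the envy-free prices form the interval $(1,2]$, which has no minimum.

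The proof rests on Lemmas~\ref{lem:exist}--\ref{lem:opt}. We first construct prices in which each slot is priced by a player placed below it. This will imply that the holder of the next slot has a value large enough to set that price. We then remove envy by inflating the budgets slightly, and finally choose the budget-bids.

An \emph{ordering} puts the players in positions $1,\dots,n$, where the positions after $k$ stand for losing. We name the players by their positions. Prices are defined from the bottom up by $P_n=0$ and
\begin{equation}\label{eq:rec}
\lambda_i(j)=P_i+v_i(\theta_j-\theta_i),\qquad
w_i(j)=\min\{B_i,\lambda_i(j)\},\qquad
P_j=\max_{i>j}w_i(j).
\end{equation}
Put $U_i=\theta_iv_i-P_i$. Then $\lambda_i(j)=\theta_jv_i-U_i$ is the price at which $i$ would be indifferent between position $j$ and his own. A player $i>j$ with $w_i(j)=P_j$ is a \emph{supporter} of $j$. Note that $P_j=U_j=0$ for $j>k$.

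\begin{definition}[Stable Ordering]
An ordering is \emph{stable} if $P_i\le B_i$ for all $i$, and $\lambda_i(j)\le P_j$ for all $i<j$.
\end{definition}

In a stable ordering, $w_i(j)\le P_j$ for all $i$ and $j$. Also $P_j\ge w_{j+1}(j)\ge P_{j+1}$, and $\lambda_i(n)\le 0$ gives $U_i\ge0$. Finally,
\begin{equation}\label{eq:sc}
\text{if } j\le k,\ y>j \text{ and } \lambda_y(j)\le P_j, \text{ then } v_y\le v_j,
\end{equation}
because in this case $v_y(\theta_j-\theta_y)\le P_j-P_y\le v_j(\theta_j-\theta_y)$.

The next three lemmas make no assumption on equal budgets.

\begin{lemma}\label{lem:exist}
Every instance has a stable ordering.
\end{lemma}
\begin{proof}
For a fixed ordering, the prices are continuous in the rates, values and budgets, so stability is preserved in the limit. There are finitely many orderings. We may therefore perturb the zero rates and assume $\theta_1>\dots>\theta_n$.

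We fill the positions in the order $n,n-1,\dots,1$. When position $j$ is to be filled, let $R_j$ be the set of the $j$ unplaced players. For $l\le j$ let $L_j(l)=\max_{y>j}w_y(l)$, with $L_n(l)=0$. These numbers are already known, and $P_j=L_j(j)$. We maintain the invariant
\begin{center}
$(I_j)$\quad for every $l\le j$, at least $l$ members of $R_j$ have budget at least $L_j(l)$.
\end{center}
It holds for $j=n$. Call a member of $R_j$ \emph{eligible} if placing him at $j$ makes $(I_{j-1})$ true. A member with the smallest budget is eligible: for each $l<j$, the $l$ richest other members have budgets at least $L_j(l)$ and at least his own. We place at $j$ an eligible player of smallest value.

By $(I_j)$ with $l=j$, all of the players $1,\dots,j$ have budget at least $P_j$. This gives the first condition of stability.

Suppose that the second condition fails for player $a$. Let $j$ be the smallest index that minimizes $P_j-\lambda_a(j)$ over $j>a$; the minimum is negative. Put $\ell(m)=P_j+v_a(\theta_m-\theta_j)$. Then $\ell(m)<\lambda_a(m)$ for all $m$, and
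\begin{equation}\label{eq:line}
P_m\ge \ell(m)\ \text{ for } m\ge j,\qquad P_m>\ell(m)\ \text{ for } a\le m<j .
\end{equation}

We claim that $L_j(l)\le\ell(l)$ for all $l\le j$. We have $\ell(l)\ge P_j\ge0$, so only players $y>j$ with $B_y>P_j$ matter. For such a player, $\lambda_y(j)\le P_j=\ell(j)$ and $\lambda_y(y)=P_y\ge\ell(y)$. Hence $v_y\le v_a$ and $\lambda_y(l)\le\ell(l)$, which proves the claim.

By~\eqref{eq:line}, $P_{j-1}=\max\{L_j(j-1),w_j(j-1)\}$ exceeds $\ell(j-1)$. The claim then forces $\lambda_j(j-1)>\ell(j-1)$, that is, $v_j>v_a$. So $a$ was not eligible for position $j$. This means that for some $l<j$, fewer than $l$ members of $R_j\setminus\{a\}$ have budget at least
\[
F=\max\bigl\{L_j(l),\,\min\{B_a,\ell(l)\}\bigr\}\le \ell(l).
\]
We exhibit $l$ such members, which is a contradiction.
\begin{itemize}
\item If $l<a$, then $P_l\ge\max\{L_j(l),w_a(l)\}\ge F$, so the players $1,\dots,l$ qualify.
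\item If $l\ge a$, then $P_l>\ell(l)\ge F$ by~\eqref{eq:line}, so the $l-1$ players in $\{1,\dots,l\}\setminus\{a\}$ qualify. A supporter $y$ of $l$ has $w_y(l)=P_l>L_j(l)$. Hence $l<y\le j$ and $B_y\ge P_l$, so he qualifies too. \qed
\end{itemize}
\end{proof}

We say that a stable ordering \emph{respects priority} if every player $j\le k$ with $P_j=\min\{B_j,\theta_jv_j\}$ has priority over all supporters of $j$.

\begin{lemma}\label{lem:ties}
Every instance has a stable ordering that respects priority.
\end{lemma}
\begin{proof}
Let $r(i)$ be the rank of $i$ in the priority order, rank $1$ being the most favored. For $t>0$, add $t^{r(i)}$ to both $v_i$ and $B_i$. By Lemma~\ref{lem:exist}, one ordering is stable along a sequence $t\to0$. It is then stable at $t=0$ as well. Its perturbed prices satisfy $P_i(t)\ge P_i$, by induction in~\eqref{eq:rec}.

Let $j\le k$ have $P_j=\min\{B_j,\theta_jv_j\}$, and let $i$ support $j$ at $t=0$. Along the sequence,
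\[
P_j+\min\{1,\theta_j-\theta_i\}\,t^{r(i)}\ \le\ P_j(t)\ \le\ P_j+\max\{1,\theta_j\}\,t^{r(j)} .
\]
The first inequality comes from the term of $i$ in~\eqref{eq:rec}. The second holds because $P_j(t)$ is at most the perturbed budget of $j$ and at most his perturbed value for the slot. Since $\theta_j>\theta_i$, letting $t\to0$ gives $r(j)<r(i)$.
\qed\end{proof}

The following property is what makes true value-bids possible. It holds even if player $j+1$ is far from able to afford slot $j$.

\begin{lemma}\label{lem:value}
In a stable ordering, $P_j\le\theta_jv_{j+1}$ for every $j<k$.
\end{lemma}
\begin{proof}
If $P_j=P_{j+1}$, this follows from $U_{j+1}\ge0$. Otherwise let $y$ support $j$, so that $P_j\le\lambda_y(j)\le\theta_jv_y$. We are done if $y=j+1$. If $y>j+1$, then $B_y\ge P_j>P_{j+1}\ge w_y(j+1)$. Thus $\lambda_y(j+1)\le P_{j+1}$, and~\eqref{eq:sc} gives $v_y\le v_{j+1}$.
\qed\end{proof}

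In a stable ordering, a player may still envy a slot whose price equals his budget. To prevent this, we inflate the budgets, giving \emph{larger} increments to \emph{poorer} players. For $\eps>0$ let
\[
C_i=B_i+\eps/B_i,\qquad J_i=(B_i,C_i].
\]
Let $D$ be the finite set of all sums of between $1$ and $n$ positive terms of the form $v_i(\theta_l-\theta_m)$. For all small enough $\eps$ the following hold.
\begin{enumerate}
\item[(A1)] No interval $J_x$ contains a number of the form $B_m$, $\theta_lv_m$, $d$ or $B_m-d$, where $d\in D$.
\item[(A2)] Every increment $\eps/B_x$ is smaller than $\delta$ and than every element of $D$.
\end{enumerate}
By (A1), $B_x<B_m$ implies $C_x<B_m$. In particular, the inflated budgets are ordered like the true ones.

Apply Lemma~\ref{lem:ties} with the budgets $C_i$. One ordering is stable and respects priority along a sequence $\eps\to0$ on which (A1) and (A2) hold. Fix this ordering and one $\eps$ from the sequence. \emph{Until Theorem~\ref{thm:main} is proved, $P$, $U$, $\lambda$, $w$ and supporters refer to the budgets $C_i$, while envy refers to the true budgets.} Our target outcome gives slot $j$ to player $j$ at price
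\[
Q_j=\min\{P_j,B_j\}.
\]
Its utilities satisfy $u_i\ge U_i\ge0$. Let $Z=\{j\le k: u_j=0\}$.

\begin{lemma}\label{lem:target}
If no three budgets are equal, the target outcome has the following properties.
\begin{enumerate}
\item[(a)] If $i$ envies slot $j$, then $i>j$, $B_i=B_j=Q_j$ and $j\notin Z$.
\item[(b)] $Q_1>Q_2>\dots>Q_k$.
\item[(c)] If $j\in Z$, then $Q_j=P_j=\theta_jv_j$, and $j$ has a supporter. Every supporter $y$ of $j$ has lower priority than $j$, has $v_y=v_j$, and satisfies $\theta_lv_y=w_y(l)\le Q_l$ for $j\le l\le k$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:star}
\text{if } j\le k,\ y>j \text{ and } \lambda_y(j)>B_j, \text{ then } B_y\le B_j .
\end{equation}
Unwinding~\eqref{eq:rec} along supporters shows that $\lambda_y(j)$ equals $d$ or $d+C_x$, for some $d\in D$ and some player $x$. By (A1), $d\notin J_j$. Suppose that $d+C_x\in J_j$. Then $C_x<C_j$, so $B_x<B_j$ and $\eps/B_x>\eps/B_j$. Consequently
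\[
d+B_x\le C_j-\eps/B_x<B_j<d+C_x .
\]
This puts $B_j-d$ in $J_x$, contrary to (A1). Hence $\lambda_y(j)\notin J_j$. So $\lambda_y(j)>B_j$ implies $\lambda_y(j)>C_j\ge P_j\ge w_y(j)$, and therefore $C_y=w_y(j)\le C_j$. This proves~\eqref{eq:star}.

\smallskip
(a) If $i$ envies $j$, then $Q_j\le B_i<C_i$ and $Q_j<\theta_jv_i-u_i\le\lambda_i(j)$. Thus $Q_j<w_i(j)\le P_j$. It follows that $Q_j=B_j$, that $u_j>U_j\ge0$, and that $\lambda_i(j)>B_j$. If $i>j$, then~\eqref{eq:star} and $Q_j\le B_i$ give $B_i=B_j$.

It remains to exclude $i<j$. In that case, stability and (A2) give
\[
P_{j-1}\ge\lambda_i(j-1)>B_j+v_i(\theta_{j-1}-\theta_j)>C_j .
\]
A supporter $y$ of $j-1$ thus has $C_y>C_j$, so $B_y>B_j$ and $y>j$. We have $\lambda_y(j-1)\ge P_{j-1}\ge\lambda_i(j-1)$ and $\lambda_y(y)=P_y\ge\lambda_i(y)$. Both $\lambda_y(m)$ and $\lambda_i(m)$ are affine in $\theta_m$, and $\theta_j$ lies between $\theta_y$ and $\theta_{j-1}$. Hence $\lambda_y(j)\ge\lambda_i(j)>B_j$, contradicting~\eqref{eq:star}.

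\smallskip
(b) Suppose that $Q_{j-1}\le Q_j$ for some $2\le j\le k$. Then $j$ envies $j-1$. By (a), the numbers $B_{j-1}$, $B_j$ and $Q_{j-1}$ have a common value $B$, and so $P_j\ge Q_j\ge B>0$. Thus $j$ has a supporter $y$. From $C_y\ge B$ we get $B_y\ge B$. From $\lambda_y(j-1)>\lambda_y(j)\ge B$ and~\eqref{eq:star} we get $B_y\le B$. So the three players $j-1$, $j$ and $y$ have the same budget, a contradiction.

\smallskip
(c) We have $\theta_jv_j=Q_j\le P_j\le\theta_jv_j$. So $P_j=\theta_jv_j=\min\{C_j,\theta_jv_j\}>0$. Therefore $j$ has a supporter, and has priority over every supporter $y$. By (A1), $C_y\ne\theta_jv_j$, so $\lambda_y(j)=P_j<C_y$. Now~\eqref{eq:sc} gives $v_y\le v_j$, and $\theta_jv_y-U_y=\theta_jv_j$ forces $v_y=v_j$ and $U_y=0$. For $j\le l\le k$ we obtain $\theta_lv_y=w_y(l)\le P_l\le C_l$. Since $\theta_lv_y\notin J_l$, this number is also at most $B_l$, and hence at most $Q_l$.
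\qed\end{proof}

\begin{lemma}\label{lem:realize}
If no three budgets are equal, the target outcome is produced by a Nash equilibrium of \BCBO\ in which $b_i=v_i$ for all $i$.
\end{lemma}
\begin{proof}
The order of the losers affects no price. If $n>k$, renumber them so that $k+1$ supports $k$. For each slot $j<n$ we choose a \emph{setter} $\sigma(j)>j$. If $j\notin Z$, let $\sigma(j)=j+1$. If $j\in Z$, let $\sigma(j)$ be any supporter of $j$. In both cases
\begin{equation}\label{eq:setter}
\theta_jv_{\sigma(j)}\ge P_j\ge Q_j,
\end{equation}
either by Lemma~\ref{lem:value} or because $\sigma(j)$ is a supporter.

Let $b_i=v_i$ for all $i$. A setter $i$ declares $g_i=\max\{Q_j:\sigma(j)=i\}$. A player $i\le k$ who is not a setter declares any $g_i\in(Q_i,Q_{i-1})$, where $Q_0=\infty$. All other players declare $g_i=0$.

Assume that the slots before $l$ went to the players $1,\dots,l-1$. By Lemma~\ref{lem:target}(b), $g_l>Q_l$. So player $l$ offers more than $Q_l$ for slot $l$ if $l\notin Z$, and exactly $Q_l>0$ if $l\in Z$. We check that he beats every player $i>l$.
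\begin{itemize}
\item If $i$ is not a setter, he offers $0$ or less than $Q_l$.
\item If $g_i=Q_j$ with $\sigma(j)=i$ and $j>l$, he offers less than $Q_l$.
\item If $g_i=Q_j$ with $\sigma(j)=i$, $j\le l$ and $j\notin Z$, then $i=j+1$ and so $j=l$. He offers at most $Q_l$, while $l$ offers more.
\item If $g_i=Q_j$ with $\sigma(j)=i$, $j\le l$ and $j\in Z$, he offers at most $\theta_lv_i=w_i(l)\le Q_l$, by Lemma~\ref{lem:target}(c). A tie with $l$ requires $l\in Z$ and $w_i(l)=Q_l=P_l$. Then $i$ supports $l$, so $l$ has priority.
\end{itemize}
Thus $l$ wins, and no other remaining player offers more than $Q_l$. If $l<n$, the setter $\sigma(l)$ offers $Q_l$ by~\eqref{eq:setter}. If $l=n$, the price is $0=Q_n$. So the bids produce the target outcome.

Suppose that player $i$ has a profitable deviation. As $u_i\ge0$, it wins some slot $j$. By Lemma~\ref{lem:dev}(b) he pays at least $Q_j$, so he envies $j$ in the target outcome. Lemma~\ref{lem:target}(a) gives $i>j$, $B_i=Q_j$ and $j\notin Z$. By Lemma~\ref{lem:dev}(a) he pays the offer of player $j$, which exceeds $Q_j=B_i$. This is a contradiction.
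\qed\end{proof}

\begin{lemma}\label{lem:opt}
For every envy-free assignment, with prices $\pi^*_j$ and utilities $u^*_i$, we have $Q_j\le\pi^*_j+\delta$ and $u_i\ge u_i^*-\delta$ for all slots $j$ and players $i$.
\end{lemma}
\begin{proof}
Choose $\eps'$ from our sequence so small that no $\pi^*_j$ lies in an interval $(B_i,C'_i]$. Here primes denote the quantities of our fixed ordering at $\eps'$. Let $X=\{j\le k:\pi^*_j<P'_j\}$.

Any player $i$ with $u^*_i>U'_i$ holds a slot $l$ in the envy-free assignment. It satisfies $\pi^*_l<\lambda'_i(l)$ and $\pi^*_l\le B_i<C'_i$. Thus $\pi^*_l<w'_i(l)\le P'_l$, and $l\in X$. So there are at most $|X|$ such players.

Suppose that $X\neq\emptyset$, and let $y$ support $\max X$ at $\eps'$. Each of the $|X|+1$ players $i\in X\cup\{y\}$ has a slot $j\in X$ with $w'_i(j)=P'_j>\pi^*_j$. By the choice of $\eps'$ we have $\pi^*_j\le B_i$. Envy-freeness then gives $u^*_i\ge\theta_jv_i-\pi^*_j>U'_i$, which contradicts the previous paragraph. Hence $X=\emptyset$, so $P'_j\le\pi^*_j$ and $U'_i\ge u^*_i$ for all $j$ and $i$.

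Let $P^0$ be the prices of our ordering with the true budgets. By (A2) and induction in~\eqref{eq:rec}, both $P_j$ and $P'_j$ lie in $[P^0_j,P^0_j+\delta]$. Therefore $Q_j\le P_j\le P'_j+\delta$ and $u_i\ge U_i\ge U'_i-\delta$.
\qed\end{proof}

Lemma~\ref{lem:realize} provides the equilibrium and (i), Lemma~\ref{lem:target}(a) gives (ii), and Lemma~\ref{lem:opt} gives (iii). Theorem~\ref{thm:main} is proved. Its hypothesis on the budgets cannot be dropped, even if we give up all of (i)--(iii).

\begin{theorem}\label{thm:three}
Consider two slots with rates $(2,1)$ and three players with value $2$ and private budget $1$. For every priority order, \BCBO\ has no Nash equilibrium.
\end{theorem}
\begin{proof}
In an equilibrium we would have $W_2\le\pi_1\le1$ and $W_2\le W_1$. By bidding $(g,g)$, the loser offers $g$ for both slots. If $W_2<W_1$, any $g\in(W_2,W_1)$ wins slot $2$ at price $W_2$. If $W_2=W_1$, any $g>W_1$ wins slot $1$ at price $W_2$. In both cases he pays at most $1$ for a slot worth at least $2$.
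\qed\end{proof}

\section{The Best Offer Auction with True Budgets}

The equilibria of Theorem~\ref{thm:main} may overstate budgets. We now determine for which numbers of slots this can always be avoided.

\begin{theorem}\label{thm:four}
Let $k\le4$. For arbitrary values, arbitrary public budgets and every priority order, \BCBO\ has a Nash equilibrium with $b_i\le v_i$ for all $i$. For fixed $n$ and fixed rates, and for values and budgets outside a finite union of hyperplanes, the same profile is also an equilibrium with private budgets.
\end{theorem}
\begin{proof}
Take a stable ordering for the true budgets that respects priority. For $t<i\le k$ let $\beta_i(t)=v_i-U_i/\theta_t$, which lies in $[0,v_i]$. For every slot $l$,
\begin{equation}\label{eq:beta}
\theta_l\,\beta_i(t)-\lambda_i(l)=U_i\,(1-\theta_l/\theta_t).
\end{equation}
Consider first the profile with $b_i=\beta_i(i-1)$ for $2\le i\le k$, and $b_i=v_i$ for the other players. By~\eqref{eq:beta}, a player $i>j$ offers at most $w_i(j)$ for slot $j$, with equality if $i=j+1$ or $U_i=0$. Player $j$ offers at least $P_j$, with equality only if $P_j=\min\{B_j,\theta_jv_j\}$. Since the ordering respects priority,
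\begin{equation}\label{eq:beats}
\text{the offer of $j$ for slot $j$ beats the amount $w_i(j)$ of every player $i>j$.}
\end{equation}
So player $j$ wins slot $j$ at a price of at most $P_j$. For $j\ge k-1$ the price is exactly $P_j$, because every player $i>j$ is then either $j+1$ or a loser.

We use two observations about a deviation of player $i$ that wins slot $j$.
\begin{enumerate}
\item[(D)] If $j\ge i$ and slot $j$ is currently sold for at least $P_j$, he gets at most $U_i$. This follows from Lemma~\ref{lem:dev}(b) and stability.
\item[(U)] If $i$ currently loses or holds a slot lower than $j$, and the winning offer for $j$ beats $w_i(j)$, he gets at most $U_i$. Indeed, by Lemma~\ref{lem:dev}(a), $B_i$ must beat that offer. So $w_i(j)=\lambda_i(j)$, and he pays at least this much.
\end{enumerate}
By Lemma~\ref{lem:dev}(b), nobody can lower the price of his own slot. Hence the profile is an equilibrium if every slot $j\ge2$ is sold for $P_j$. This can fail only if $k=4$ and slot $2$ is sold for less than $P_2$.

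Assume that this happens. Then player $4$ is the only supporter of slot $2$, and $U_4>0$. We claim that
\begin{equation}\label{eq:facts}
P_3<B_4,\qquad v_4\le v_3,\qquad B_3<P_2,\qquad P_3=\lambda_4(3).
\end{equation}
First, $P_3\le w_3(2)<P_2\le B_4$. Thus $\lambda_4(3)\le P_3$, and $v_4\le v_3$ by~\eqref{eq:sc}. It follows that $\lambda_3(2)\ge\lambda_4(2)\ge P_2$, so $B_3=w_3(2)<P_2$. Finally, a loser $y$ has either $B_y\le P_4$, or else $\lambda_y(4)\le P_4$ and $v_y\le v_4$. In both cases $w_y(3)\le\lambda_4(3)$, so $P_3=\lambda_4(3)$.

Now raise $b_4$ to $\beta_4(2)$. By~\eqref{eq:beta} and~\eqref{eq:facts}, player $4$ offers at most $w_4(1)$ for slot $1$, exactly $P_2$ for slot $2$, some $x>P_3$ for slot $3$, and more than $P_4$ for slot $4$. Whatever player $3$ bids, his offers are below $P_2\le P_1$. By~\eqref{eq:beats}, players $1$ and $2$ therefore keep their slots, and player $3$ cannot win either of them. Slot $1$ costs at most $P_1$, and slot $2$ now costs $P_2$. We choose $b_3$ according to two cases.
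\begin{itemize}
\item Suppose that $B_3$ beats the offer $x$ and that $\theta_3v_3-x\ge\theta_4v_3-P_4$. The right side is at least $U_4>0$, so $\theta_3v_3>x$. Put $b_3=v_3$. Player $3$ wins slot $3$ at price $x$, and player $4$ wins slot $4$ at price $P_4$. Player $3$ does not gain by moving to slot $4$, which would cost him at least $P_4$.
\item Otherwise put $b_3=\beta_4(3)\le v_4\le v_3$. Player $3$ then offers exactly $P_3$ for slot $3$, and an amount in $(P_4,P_3]$ for slot $4$. So player $4$ wins slot $3$ at price $P_3=\lambda_4(3)$, and still has utility $U_4$. Player $3$ wins slot $4$ at price $P_4$, with positive utility. Slot $3$ is either out of his reach or costs $x$, at which price he does not prefer it.
\end{itemize}
In both cases each slot $j\in\{3,4\}$ is won with an offer above $P_j$ and sold for at least $P_j$. Every player $i\ne3$ has utility at least $U_i$, so by (D) and (U) he cannot gain. This proves the first statement.

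For the second statement, note that we used the restriction $g_i=B_i$ only for deviations of the kind in Lemma~\ref{lem:dev}(a), which cost $W_j$. If such a deviation is profitable, then $W_j\le B_i$. If $W_j<B_i$, Lemma~\ref{lem:dev}(c) would give a profitable deviation with the true budget. So $W_j=B_i$. Now $W_j$ is the budget of another player, or $\theta_jv_y$, or
\[
\theta_j\beta_y(t)=\theta_j\bigl(v_y(1-\theta_y/\theta_t)+P_y/\theta_t\bigr),
\]
for some $y$ and $t<y$. By~\eqref{eq:rec}, $P_y$ equals one of finitely many linear forms in the values and budgets, all with nonnegative coefficients. So $W_j=B_i$ is one of finitely many nontrivial linear equations.
\qed\end{proof}

With one more slot, not even approximately true budgets suffice.

\begin{theorem}\label{thm:five}
For every $k\ge5$ and $\gamma\ge1$ there is an instance with $k$ slots, $k$ players and distinct budgets for which, under \BCBO\ with any priority order:
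\begin{enumerate}
\item[(i)] there is no Nash equilibrium with public budgets;
\item[(ii)] in every Nash equilibrium with private budgets, some player declares $g_i>\gamma B_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M=12\gamma$ and $h=k-3\ge2$. There are $h$ \emph{large} slots with rates $5M=\theta_1>\dots>\theta_h=4M$, and three \emph{small} slots with rates $M$, $M-1$ and $M-2$. There are $h+1$ \emph{rich} players with value $1$ and distinct budgets above $5M$. The other two players are \emph{poor}, with value $3$ and budgets $3$ and $4$.

Consider a profile with $g_i\le\gamma B_i$ for all $i$, and suppose that nobody gains by a deviation that declares his true budget. Both parts follow if we reach a contradiction. Every player holds a slot, and we name the players by their slots. A poor player never offers more than $4\gamma=M/3$.

Some rich player $r$ holds a small slot, so his utility is at most $M$. By Lemma~\ref{lem:dev}(a) and (c), every large slot $j$ has $W_j\ge3M$, since otherwise $r$ could gain. So the large slots are held by rich players, and the small ones by $r$ and the two poor players.

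Suppose that $r$ holds slot $h+1$. By bidding $0$ he would get some slot for free, so his utility is at least $M-2$. Hence $W_{h+2}\le\pi_{h+1}\le2$. The poor player in the last slot has utility $3M-6$. By Lemma~\ref{lem:dev}(a) and (c) he can secure nearly $3(M-1)-2=3M-5$, which is impossible.

So slot $h+1$ is held by a poor player, and $W_{h+1}\le M/3$. The three holders of small slots thus offer at most $M/3$ for slot $h+1$. As no rate exceeds $5M$, they offer at most $5M/3$ for any slot.

Player $h-1$ pays at least $W_h\ge3M$, so his utility is at most $2M$. In the run without him, slot $h-1$ goes to player $h$, who offers at least $3M$ for it. Therefore $T^{h-1}_h\le5M/3$. By Lemma~\ref{lem:dev}(c), player $h-1$ can secure nearly $4M-5M/3>2M$, a contradiction.
\qed\end{proof}

\section{Discussion}

The two numbers in a bid play different roles in the best offer auction. As long as no three budgets coincide, the budget-bids alone can sustain an almost bidder-optimal equilibrium, for any number of slots. The value-bids alone are guaranteed to sustain an equilibrium only up to four slots. The proof of Theorem~\ref{thm:five} shows the obstacle: a poor winner caps the offers of everyone below him, which can leave the slot just above him far too cheap.

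Our results concern pure equilibria under complete information. We leave open the complexity of deciding whether a given instance with public budgets has an equilibrium. It would also be interesting to find a second-price rule that agrees with GSP when budgets do not bind, and that has an equilibrium with true budgets for every number of slots.

\end{document}
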